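# Layer Peeling Provably Learns Smoothed Deep Invertible Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem of learning a deep generative network from its outputs alone. We consider invertible networks of any fixed depth, with square weight matrices, leaky ReLU activations and a Gaussian input. Their latent variables are known to be identifiable, but existing algorithms with guarantees need shallow networks, polynomial activations, random weights or sparse activations. We give an algorithm that recovers every layer, and the output distribution in total variation, in quasi-polynomial time. The hidden weights are arbitrary well-conditioned matrices. We require that the neurons take both signs and that the parameters carry a small random perturbation, which may be inverse-polynomial. The main tool is an algorithm that finds hidden directions of slow Fourier decay in a Lipschitz image of a Gaussian, with no independence assumption.

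## 1 Introduction

A generative network turns noise into data by alternating affine maps with a nonlinearity. The learner sees the data but neither the noise nor the hidden layers. We study the invertible model

$$
x^0=z\sim N(0,I_n),\qquad u^k=W_kx^{k-1}+b_k,\quad x^k=\sigma(u^k)\quad(1\le k\le L),\qquad y=W_{L+1}x^L+b_{L+1}. \tag{GEN}
$$

Here the $W_k$ are invertible $n\times n$ matrices, and $\sigma(t)=\max\{t,\alpha t\}$ acts coordinatewise, with a known slope $\alpha\in(0,1)$. The goal is to recover the network from independent copies of $y$. These networks are basic normalizing flows, and they are a standard mixing model in experiments on nonlinear independent component analysis [12].

The law of $y$ determines $z$ up to an affine map [13]. The difficulty is computational. The likelihood is nonconvex and discontinuous, and the coordinates of $x^L$ can be strongly dependent, so linear independent component analysis does not apply. Chen, Li and Li [6] proved a lower bound for worst-case ReLU generators. They asked for natural conditions that make learning possible, and in particular whether smoothed analysis helps. For (GEN) with two or more hidden layers and general weights, we know of no earlier guarantee that is subexponential in $n$.

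We show that smoothed, well-conditioned instances of (GEN) are learnable in quasi-polynomial time at every fixed depth.

### 1.1 Summary of results

Suppose the hidden weights and biases are perturbed by Gaussian noise of standard deviation $\rho$. Theorem 2 recovers all parameters, up to the symmetries of the model, to accuracy $\varepsilon$ in time

$$
\exp\big(A\log^{C_0}(n/\varepsilon\rho)\big).
$$

The exponent $C_0$ is absolute. The depth and the conditioning affect only $A$.

The algorithm removes one layer at a time, starting from the output. Each neuron of the last hidden layer makes the density of $y$ jump across a hyperplane, and these $n$ hyperplanes suffice to invert the layer. We find them in three steps.

1. **The jump is visible at every frequency.** Earlier layers could hide it at coarse scales. We show that a small perturbation of the bias prevents this.
2. **A direction visible at every frequency can be found.** Theorem 1 tracks it while doubling the frequency. This gives a quasi-polynomial list of candidates.
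3. **False candidates can be rejected.** Earlier layers also create jumps, but along bent surfaces. A test on thin slabs detects only the flat ones.

The result falls short of a polynomial-time answer to the question of [6], and it does not cover the noninvertible activation $\alpha=0$. The constants are large, and we make no claim of practicality.

### 1.2 Related work

**Learning generators.** Wu, Dimakis and Sanghavi [19] learn one-layer ReLU generators and connect the two-layer case to nonnegative matrix factorization. Chen, Li, Li and Zhang [7] learn smoothed polynomial transformations of Gaussians. At greater depth, Arora, Bhaskara, Ge and Ma [2] use sparse random weights, and Allen-Zhu and Li [1] use a hierarchical sparse coding structure. Our weights can be dense or sparse, and related across layers in any way.

**Hidden non-Gaussian directions.** Non-Gaussian component analysis assumes an independent Gaussian complement [11], and Fourier PCA assumes independent sources [10]. Neither is available here. Finding one isolated large Fourier coefficient is hard under lattice assumptions [5]. Theorem 1 therefore asks for a large coefficient at each scale.

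**Extraction with queries.** Rolnick and Kording [18] distinguish layers by whether their activation boundaries are flat or bent. We use the same geometric distinction, without queries or access to the inputs.

**Techniques.** The iterated Poincaré inequality behind Lemma 1 appears in work of Kothari and Steinhardt [14] and Li and Liu [15]. The same Appell tensors occur in recent work on the Kannan–Lovász–Simonovits conjecture [3]. Lemma 2 is related to quantitative forms of Marcinkiewicz's theorem [17]. Rounding a tensor with a fortunate Gaussian vector is an idea from [4, 16]. Taking several unverified steps and then repeating the whole walk is used in [8]. Lemma 4 uses a conditional Gaussian approximation in the manner of [9]. We prove all the versions that we need.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable or vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The area of the parallelogram spanned by $a,b$ is $|a\wedge b|$. For $y\sim\mu$, let $\hat\mu(\omega)=\mathbb Ee^{i\langle\omega,y\rangle}$. Running time counts samples, random draws, real arithmetic operations and evaluations of elementary functions.

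## 2 Our Method

### 2.1 Finding Singular Directions

Call a distribution $\mu$ on $\mathbb R^n$ *$P$-regular* if it is the image of a standard Gaussian under a $\sqrt P$-Lipschitz map and its covariance is at least $I$. Call a unit vector $a$ *$(H,T)$-singular* if

$$
\max_{t\le t'\le4t}|\hat\mu(t'a)|\ge e^{-H}\qquad\text{for every }t\in[1,T].
$$

Define symmetric tensors $K_j$ and $U_j(\omega)$ by the following expansions at $\theta=0$:

$$
\log\mathbb Ee^{\langle\theta,y\rangle}=\sum_{j\ge1}\langle K_j,\theta^{\otimes j}\rangle,\qquad
\frac{\mathbb E[e^{i\langle\omega,y\rangle}e^{\langle\theta,y\rangle}]}{\mathbb Ee^{\langle\theta,y\rangle}}=\sum_{j\ge0}\langle U_j(\omega),\theta^{\otimes j}\rangle .
$$

For a real symmetric tensor $S$ of order $j$, form the polynomial $q_S$ from $\langle S,\theta^{\otimes j}\rangle$ by replacing each power $\theta_i^m$ with the monic probabilists' Hermite polynomial $\mathrm{He}_m(\theta_i)$.

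> **Algorithm 1: Frequency doubling**
>
> **Input:** samples from $\mu$, an integer $H$, and a power of two $T$.
>
> 1. Subtract an empirical mean. Set $R=9H$, $\gamma=1/(4R^9)$ and $v=0$.
> 2. For $t=1,2,4,\dots,T$:
>    - Draw $s$ uniformly from $\{t,\dots,4t\}$ and set $\omega=sv$.
>    - Draw $m$ uniformly from $\{0,\dots,16R^{20}\}$. Repeat $m$ times:
>      - Choose $j\in\{1,\dots,R^{16}\}$ and $S\in\{K_j,\operatorname{Re}U_j(\omega),\operatorname{Im}U_j(\omega)\}$ uniformly.
>      - From fresh samples, compute a symmetric estimate $\hat S$ with target Frobenius error $R^{-7j}/4$.
>      - Draw $g\sim N(0,I)$ and a random sign. Set $\omega\leftarrow\omega\pm\gamma\nabla q_{\hat S}(g)/\|\nabla q_{\hat S}(g)\|$, with $0/0=0$.
>    - Set $v=\omega/s$.
> 3. Return $v$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be $P$-regular and $H\ge\max\{C_0,P,\log n,\log T\}$. Algorithm 1 runs in time $\exp(H^{C_0})$. For each $(H,T)$-singular direction $a$, its output satisfies*

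$$
\Pr\big(\|v-a\|\le H/T\big)\ge\exp(-H^{C_0}).
$$

Independent repetitions therefore give a list that approximates any prescribed singular direction with high probability.

### 2.2 Learning the Generator

**Assumption 1 (Smoothed weights).** For $1\le k\le L$, we have $W_k=\bar W_k+\rho G_k$ and $b_k=\bar b_k+\rho g_k$, where all entries of $G_k,g_k$ are independent standard Gaussians. The vectors $\bar b_k$ are arbitrary. The matrices $\bar W_k$ are arbitrary with singular values in $[1/\kappa,\kappa]$, and $0<\rho\le1/(6\kappa\sqrt n)$. The output layer is any invertible affine map.

**Assumption 2 (Neurons take both signs).** Let $q_{k,i}=\min\{\Pr_z(u_i^k>0),\Pr_z(u_i^k<0)\}$. For a constant $\nu\ge1$, every neuron has $q_{k,i}\ge n^{-\nu}$. In each layer, at least $n/\nu$ neurons have $q_{k,i}\ge1/\nu$.

For a real random variable $F$, define the jump statistic

$$
\Delta_h(F)=\frac{\Pr(-h<F\le0)-\Pr(0<F\le h)}h .
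$$

Put $N=n/(\varepsilon\rho)$. The threshold $\tau$ and the scales $h_k$ below are inverse powers of $N$, chosen in Section 3.2. Every step uses fresh samples, passed through the maps already found.

> **Algorithm 2: Layer peeling**
>
> 1. Let $\tilde y$ be $y$, centered and whitened using its empirical mean and covariance.
> 2. For $k=L,\dots,1$, with $h=h_k$:
>    - Take a power of two $T\in[h^{-5},2h^{-5})$ and $H=O(\log N)$. Run Algorithm 1 on a constant multiple of $\tilde y$, independently $\lceil N\exp(H^{C_0})\rceil$ times.
>    - Form all candidates $\ell=\langle v,\cdot\rangle+\beta$, where $v$ is an output with $1/2\le\|v\|\le2$ and $\beta\in T^{-1}\mathbb Z\cap[-n,n]$.
>    - Keep $\ell$ if the estimates of $\Delta_h(\ell(\tilde y))$ and $\Delta_{h^{1/8}}(\ell(\tilde y))$ are both at least $\tau/2$.
>    - Choose a maximal set of survivors whose normalized gradients are more than $1/n$ apart. Stack them into an affine map $\mathcal A_k$. Abort unless it is a bijection of $\mathbb R^n$.
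>    - Set $\tilde y\leftarrow\sigma^{-1}(\mathcal A_k\tilde y)$.
> 3. Center and whiten $\tilde y$ by an affine map $\mathcal A_0$. Return the inverse of the composition of all the maps applied.

**Theorem 2.** *Fix $L,\alpha,\kappa,\nu$. There are constants $A,n_0$, depending only on these, such that the following holds for $n\ge n_0$, $\varepsilon\in(0,1)$ and $N\le e^{\sqrt n}$. Under Assumption 1, exclude a set of perturbations of probability at most $\varepsilon$. For every remaining network that satisfies Assumption 2, Algorithm 2 runs in time $\exp(A\log^{C_0}N)$. With probability at least $1-\varepsilon$, it returns a network $(\hat W_k,\hat b_k)$ of the form (GEN) such that:*

1. *Its output distribution is within total variation distance $\varepsilon$ of the law of $y$.*
2. *For $1\le k\le L+1$,*
$$
\|W_k^{-1}(\Pi_k^{-1}\hat W_k\Pi_{k-1}-W_k)\|+\|W_k^{-1}(\Pi_k^{-1}\hat b_k-b_k)\|\le\varepsilon .
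$$
*Here $\Pi_0$ is orthogonal, $\Pi_{L+1}=I$, and every other $\Pi_k$ is a permutation matrix times a positive diagonal matrix.*

**Arbitrary base weights.** Assumption 2 places no further restriction on the matrices $\bar W_k$. Suppose that $\rho\le n^{-2}$ and that the unperturbed biases center each pre-activation, as in batch normalization. By Lemma 4 below, each pre-activation has variance bounded below. Its fourth moment is bounded, so it exceeds a positive constant on either side with constant probability. With high probability, the perturbation moves it by $O(1/n)$ in $L^2$. Assumption 2 follows.

**The role of smoothing.** Since $\sigma(-\sigma(t))=-\alpha t$, two consecutive layers can cancel exactly. Parameter recovery is therefore impossible for some unperturbed networks. Theorem 2 remains quasi-polynomial even when $\rho=\exp(-\operatorname{polylog}n)$.

## 3 Proofs

Standard facts are collected in Appendix A. The lemmas are proved in Appendix B.

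### 3.1 Proof of Theorem 1

Throughout this subsection, $\mu$ is $P$-regular.

**Lemma 1 (Tensor norms).** *We have $\|K_j\|_F\le\sqrt n\,P^{j/2}$ for $j\ge2$. For all $j$ and $\omega$, the real and imaginary parts of $U_j(\omega)$ have Frobenius norm at most $P^{j/2}$.*

**Lemma 2 (Small coefficients force Gaussian decay).** *Let $R\ge\max\{P,\log n\}$ be an integer larger than an absolute constant, and let $r$ be a unit vector. Suppose that*

$$
|\langle K_j,r^{\otimes j}\rangle|\le R^{-7j}\quad(R<j\le R^{16}),\qquad
|\langle U_j(\omega),r^{\otimes j}\rangle|\le R^{-7j}\quad(1\le j\le R^{16}).
$$

*Then $|\hat\mu(\omega+tr)|\le7e^{-t^2/2}$ for $|t|\le R$.*

**Lemma 3 (Rounding).** *Let $S\neq0$ be a real symmetric tensor of order $j\ge1$. Let $r$ be a unit vector with $|\langle S,r^{\otimes j}\rangle|\ge\Gamma^{-j}\|S\|_F$, where $\Gamma\ge1$. For a standard Gaussian $g$ and a random sign, the vector $w=\pm\nabla q_S(g)/\|\nabla q_S(g)\|$ satisfies $\langle w,r\rangle\ge1/(4\Gamma)$ with probability at least $e^{-13j\Gamma^2}$.*

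**Estimation.** Translation does not change $|\hat\mu|$. With probability at least $1/2$, centering with $O(nP)$ samples gives $\|\mathbb Ey\|\le1$. The entries of $K_j$ and $U_j(\omega)$ are polynomials in the moments of $y$ of order at most $j$, some weighted by $e^{i\langle\omega,y\rangle}$. The absolute values of the coefficients sum to $j^{O(j)}$, and each term has total moment order $j$. A monomial of order $m\le j$ has $L^2$ norm at most $(O(Rj))^m$. By Chebyshev's inequality, $(nR)^{O(j)}$ samples and operations give the target accuracy with probability at least $1/2$. This proves the time bound.

**One step.** Suppose that $|\hat\mu(\omega^*)|\ge e^{-H}$ and that $d=\|\omega^*-\omega\|$ lies in $[H-1,R]$. Put $r=(\omega^*-\omega)/d$. Since $7e^{-d^2/2}<e^{-H}$, a hypothesis of Lemma 2 fails. Hence one of the available tensors $S$ satisfies

$$
|\langle S,r^{\otimes j}\rangle|\ge R^{-7j}/2,\qquad\|S\|_F\le(eR)^{j/2}.
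$$

The second bound is Lemma 1, using $j>R\ge\log n$ when $S=K_j$. An accurate estimate of this tensor satisfies the hypothesis of Lemma 3 with $\Gamma=R^9$. So, with probability at least $e^{-14R^{34}}$, the step direction has inner product at least $\gamma$ with $r$. The new squared distance is then at most

$$
d^2-2\gamma^2d+\gamma^2\le d^2-\gamma^2 .
$$

From distance at most $R$, at most $R^2/\gamma^2=16R^{20}$ such steps reach distance at most $H-1$. The independent choice of $m$ stops the walk at that moment with probability $1/(16R^{20}+1)$. The whole event has probability at least $e^{-R^{55}}$.

**Doubling.** We use induction on $t$, with the hypothesis

$$
\|v-a\|\le2H/t\quad\text{at the start of round }t.
$$

It holds for $t=1$. Choose $t'\in[t,4t]$ with $|\hat\mu(t'a)|\ge e^{-H}$. With probability at least $1/(4T)$ we draw $s=\lceil t'\rceil$, and then $\|sv-t'a\|\le8H+1\le R$. A successful walk toward $\omega^*=t'a$ gives

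$$
\|\omega/s-a\|\le\frac{(H-1)+1}{s}\le\frac Ht ,
$$

which is the hypothesis for round $2t$. There are $O(H)$ rounds and $T\le e^H$. Multiplying the conditional success probabilities proves the theorem. $\square$

### 3.2 Proof of Theorem 2

From now on, $c,C>0$ depend only on $L,\alpha,\kappa,\nu$, and $Q$ denotes a quantity of the form $N^C$. All three may change from line to line. We take $n$ sufficiently large.

Except with probability $Le^{-n/2}$, all hidden matrices have singular values in $[1/(2\kappa),2\kappa]$. We work on this event. All Jacobians between hidden layers, or from $z$ to a hidden layer, then have singular values in $[c,C]$. Assumption 2 and Gaussian concentration give $|\mathbb Eu_i^k|\le C\sqrt{\log n}$. Consequently

$$
\|b_k\|\le C\sqrt{n\log n},\qquad\|x^k\|\le C\big(\|z\|+\sqrt{n\log n}\big)\qquad(k\le L). \tag{1}
$$

A *$k$-form* is a function $F(z)=\langle a,x^k\rangle+\beta$ with $\|a\|=1$. Gradients of forms and pre-activations are taken in $z$. The next two lemmas hold for all biases.

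**Lemma 4 (Dimension-free anti-concentration).** *There is a function $\eta$, depending only on $L,\alpha,\kappa$, such that $\eta(s)\to0$ as $s\to0$ and every $k$-form satisfies $\Pr(|F|\le s)\le\eta(s)$. Moreover, $cI\preceq\operatorname{Cov}(x^k)\preceq CI$.*

**Lemma 5 (Polynomial regularity).** *Every $k$-form $F$ has a density whose supremum and total variation are at most $Q$. For every pre-activation $u$ in layers $1,\dots,k$ and all $h,h',\vartheta>0$,*

$$
\Pr\big(|F|\le h,\ |u|\le h',\ |\nabla F\wedge\nabla u|\ge\vartheta\big)\le Qhh'/\vartheta .
$$

We say that a statement holds *typically* if, outside a set of perturbations of probability at most $\varepsilon/4$, it holds for every well-conditioned network satisfying Assumption 2.

**Lemma 6 (Visibility at every frequency).** *Typically, for every neuron and every $t=2^j\ge1/N$ with $j\in\mathbb Z$,*

$$
\max_{t\le s\le2t}\big|\mathbb Ee^{isx_i^k}\big|\ge\big(N(1+t)\big)^{-C}.
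$$

**Lemma 7 (The jump test).** *There are inverse powers $\tau_0,h_0$ of $N$ such that typically, for all $1\le k\le L$ and $e^{-n^{3/4}}\le h\le h_0$:*

- *(a) $\Delta_h(x_i^k)\ge\tau_0$ for every $i$.*
- *(b) For every $k$-form $F$, either $|\Delta_h(F)|\le Q\sqrt h$, or $F$ is within $Q\sqrt h$ in $L^2$ of $x_i^k$ or $-x_i^k$ for some $i$.*

We also use three elementary properties of $\Delta_h$. For a form $F$ and $\lambda>0$,

$$
\Delta_h(-F)=-\Delta_h(F),\qquad\Delta_h(\lambda F)=\Delta_{h/\lambda}(F)/\lambda .
$$

If $\lambda\in[c,C]$ and $\|F'-\lambda F\|_2\le\delta\le1$, then

$$
|\Delta_h(F')-\Delta_h(\lambda F)|\le Q\sqrt\delta/h . \tag{2}
$$

Indeed, the two variables differ by more than $\sqrt\delta$ with probability at most $\delta$, and $\lambda F$ has density at most $Q$. We set $\tau=\tau_0/n$, which absorbs constant scale factors.

**The induction hypothesis.** Let $\mathcal I_k(B)$ be the following statement: $\tilde y$ is a $C$-Lipschitz function of $z$, and

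$$
\|\tilde y-y^*\|_2\le N^{-B},\qquad y^*=Vx^k+m,
$$

for some $V$ with singular values in $[c,C]$ and some $m$ with $\|m\|\le n$.

Empirical whitening is affine equivariant up to an orthogonal map. By Lemma 4 and (1), Step 1 with polynomially many samples therefore establishes $\mathcal I_L$ with zero error, with probability at least $1-1/N$. This does not depend on the conditioning of $W_{L+1}$.

Fix a constant $B$. We show that, for a large enough constant $B'$, round $k$ turns $\mathcal I_k(B')$ into $\mathcal I_{k-1}(B)$ with probability at least $1-1/N$. We first choose $h=N^{-B_1}$ with $B_1$ large in terms of $B$, and then $B'$ large in terms of $B_1$. Since $N\le e^{\sqrt n}$, Lemma 7 applies at all constant multiples of $h$ and $h^{1/8}$.

**The list contains every neuron.** By Lemma 4, a constant multiple of $\tilde y$ is $C$-regular. Let $a_i$ be the normalized $i$th row of $V^{-1}$, so that

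$$
\langle a_i,y^*-m\rangle=\lambda_ix_i^k,\qquad\lambda_i\in[c,C].
$$

Every interval with endpoint ratio four contains a dyadic interval $[2^j,2^{j+1}]$. Replacing $y^*$ by $\tilde y$ changes Fourier coefficients at frequencies $O(T)$ by at most $CTN^{-B'}$. Thus Lemma 6 shows that each $a_i$ is $(H,T)$-singular for some $H=O(\log N)$.

By Theorem 1, with probability at least $1-ne^{-N}$, every $a_i$ is within $H/T$ of an output. Adding the nearest grid offset gives a candidate with

$$
\|\ell(y^*)-\lambda_ix_i^k\|_2\le CnH/T\le h^4 . \tag{3}
$$

**Only neurons survive.** Use Hoeffding's inequality, a union bound over the list, and (2). With probability at least $1-1/(2N)$, every estimated statistic is within $\tau/10$ of its value for $\ell(y^*)$. The candidates in (3) then pass both tests, by Lemma 7(a) and (2).

Conversely, let $\ell$ survive. Write $\ell(y^*)=\lambda F$ with $F$ a $k$-form and $\lambda\in[c,C]$. The first test and Lemma 7(b) place $\ell(y^*)$ within $Q\sqrt h$ of $\pm\lambda x_i^k$ for some $i$. The minus sign would give

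$$
\Delta_{h^{1/8}}(\ell(y^*))\le-\tau+Qh^{1/8}<0,
$$

so the second test excludes it.

The directions $a_i$ are separated by a constant, so the algorithm selects exactly one survivor per neuron. By Lemma 4 and (1), the coefficients of $\mathcal A_k$ are within $Q\sqrt h$ of those of the affine map

$$
\mathcal A_k^*:y^*\mapsto\Pi_kx^k ,
$$

where $\Pi_k$ is a permutation times a diagonal matrix with entries in $[c,C]$. The map $\sigma^{-1}$ is Lipschitz, and

$$
\sigma^{-1}(\Pi_kx^k)=\Pi_kW_kx^{k-1}+\Pi_kb_k .
$$

This proves $\mathcal I_{k-1}(B)$.

**Parameter recovery.** Choose a large constant $B$ for $\mathcal I_0(B)$, and then choose the exponents of rounds $1,\dots,L$ in turn. Each round takes time $\exp(O(\log^{C_0}N))$.

After the last round, $\tilde y$ is within $N^{-B}$ of a Gaussian vector $Vz+m$. With polynomially many samples and probability at least $1-1/N$, the map $\mathcal A_0$ is within $QN^{-B}$ of

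$$
\mathcal A_0^*:Vz+m\mapsto\Pi_0z,\qquad\Pi_0=(VV^\top)^{-1/2}V .
$$

The maps $\mathcal A_k^*$ are well-conditioned. For $k<L$, the inverse of $\mathcal A_k^*$ has matrix $\Pi_{k+1}W_{k+1}\Pi_k^{-1}$ and bias $\Pi_{k+1}b_{k+1}$. For $k=L$, the same holds after undoing Step 1. This proves part 2.

**Total variation.** Work in the coordinates of Step 1. Let

$$
\hat E=\mathcal A_0\circ\sigma^{-1}\circ\mathcal A_1\circ\cdots\circ\sigma^{-1}\circ\mathcal A_L,
$$

and define $E^*$ in the same way from the starred maps. The true density is $p(y)=\varphi_n(E^*y)\,|\det\nabla E^*(y)|$, where $\varphi_n$ is the standard Gaussian density. The learned density $\hat p$ is given by the same formula with $\hat E$.

Consider the event that $\|z\|\le2\sqrt n$ and all pre-activations have magnitude at least $N^{-B/2}$. By Lemma 5, it fails with probability at most $QN^{-B/2}+e^{-n/2}$. On this event, the intermediate values of $\hat E$ and $E^*$ differ by at most $QN^{-B}$, so all inputs to $\sigma^{-1}$ have matching signs. Hence $|\log(\hat p/p)|\le QN^{-B}$ there, and

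$$
d_{\mathrm{TV}}(p,\hat p)=\mathbb E_p(1-\hat p/p)_+\le QN^{-B/2}+e^{-n/2}\le\varepsilon .
$$

The algorithm fails with probability at most $(L+2)/N\le\varepsilon$. The excluded perturbations have probability at most $Le^{-n/2}+\varepsilon/2\le\varepsilon$. $\square$

## 4 Conclusion

We showed that smoothed, well-conditioned invertible generators of any fixed depth can be recovered from unlabeled samples in quasi-polynomial time. The method uses the kinks of the activation and needs no independence among hidden neurons. It remains open to obtain polynomial time, to let the depth grow, and to treat noninvertible ReLU layers.

## A Preliminary

We use the following classical facts. Expectations are under the standard Gaussian measure, and $\Phi$ is the one-dimensional Gaussian distribution function.

**Gaussian inequalities.** The Poincaré inequality states that $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. If $F$ is $\lambda$-Lipschitz, concentration and isoperimetry give

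$$
\mathbb Ee^{t(F-\mathbb EF)}\le e^{\lambda^2t^2/2},\qquad\Phi^{-1}(\Pr(F\le s+h))\ge\Phi^{-1}(\Pr(F\le s))+h/\lambda\quad(h>0).
$$

A standard Gaussian $n\times n$ matrix has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

**Gaussian polynomials.** If $\deg q\le j$, then $\mathbb E\|\nabla q\|^2\le j\,\mathbb Eq^2$ and $\mathbb Eq^4\le9^j(\mathbb Eq^2)^2$.

**Schwarz's lemma.** If $f$ is analytic and bounded by $B$ on $|\zeta|\le r$, and vanishes to order $m$ at zero, then $|f(\zeta)|\le B(|\zeta|/r)^m$ there.

**Bernstein's growth bound.** A polynomial of degree at most $d$ that is bounded by $B$ on $[-r,r]$ is bounded by $Be^{d|\zeta|/r}$ at every complex $\zeta$.

**Two-constants theorem.** Let $\Psi$ be analytic on $\operatorname{Re}\zeta>0$, continuous up to the boundary, and bounded by one. Then for $t>0$,

$$
|\Psi(t)|^5\le\max_{t\le|s|\le2t}|\Psi(is)| . \tag{4}
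$$

This holds because the indicated boundary set has harmonic measure $\frac2\pi(\arctan2-\frac\pi4)>\frac15$ as seen from $t$.

**Maximal inequality.** Let $m$ be a finite positive measure on $\mathbb R$. The points $s$ such that $m([s-r,s+r])>\lambda r$ for some $r>0$ form a set of Lebesgue measure at most $10\,m(\mathbb R)/\lambda$.

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Define the symmetric Appell tensors by

$$
e^{\langle\theta,y\rangle}/\mathbb Ee^{\langle\theta,y\rangle}=\sum_{j\ge0}\langle A_j(y),\theta^{\otimes j}\rangle .
$$

Then $A_0=1$ and $\mathbb EA_j=0$ for $j\ge1$. If $S$ is a symmetric tensor with slices $S_i$, differentiation gives $\partial_{y_i}\langle A_j,S\rangle=\langle A_{j-1},S_i\rangle$. The measure $\mu$ inherits a Poincaré inequality with constant $P$. By induction,

$$
\mathbb E\langle A_j,S\rangle^2\le P\sum_i\mathbb E\langle A_{j-1},S_i\rangle^2\le P^j\|S\|_F^2 .
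$$

By duality, $\|\mathbb E[fA_j]\|_F\le P^{j/2}\|f\|_2$ for real $f$. Taking $f$ to be the cosine or sine of $\langle\omega,y\rangle$ bounds $U_j$. Differentiating the definition of $K_j$ gives $j(K_j)_i=\mathbb E[(y_i-\mathbb Ey_i)A_{j-1}]$ for $j\ge2$. Since $\operatorname{Var}y_i\le P$, each of the $n$ slices has norm at most $P^{j/2}$. $\square$

### B.2 Proof of Lemma 2

Let $X=\langle r,y-\mathbb Ey\rangle$, with variance $s^2\in[1,R]$. The entire functions

$$
\phi(\zeta)=\mathbb Ee^{\zeta X},\qquad\chi(\zeta)=\mathbb E[e^{i\langle\omega,y\rangle}e^{\zeta X}]
$$

are bounded by $e^{R|\zeta|^2/2}$. The Taylor coefficients of $\log\phi$ are $\langle K_j,r^{\otimes j}\rangle$ for $j\ge2$, and vanish for $j<2$. Those of $\chi/\phi$ are $\langle U_j(\omega),r^{\otimes j}\rangle$. Let $\Lambda$ and $D$ be the truncations of these two series at degree $M=R^{16}$. Put $R_1=R^7$.

We first show that $\Lambda$ is nearly quadratic. Let $p$ be the derivative of the truncation of $\log\phi$ at degree $R$. On $|\zeta|\le R_1/2$, the hypothesis gives $|\Lambda'-p|\le1$, and Lemma 1 gives $|p|\le e^{R^2}$. Using Cauchy's estimate for $\phi'$, we get $|\phi'-\Lambda'\phi|\le e^{R^{15}}$ on this disc. The function $\phi'-\Lambda'\phi$ vanishes to order $M$, so Schwarz's lemma bounds it by one on $|\zeta|\le R_1/4$.

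For real $t$, the convex function $\log\phi(t)$ lies between $0$ and $Rt^2/2$. Hence $\phi(t)\ge1$ and $|\phi'(t)/\phi(t)|\le2R|t|$. It follows that $|p|\le RR_1$ on $[-R_1/4,R_1/4]$. Bernstein's bound now gives

$$
|\Lambda'(\zeta)-s^2\zeta|\le4RR_1\qquad\text{for }|\zeta|\le R_1/(4R).
$$

This difference vanishes to order two, so it is at most $64R^3|\zeta|^2/R_1$ on that disc. Integrating,

$$
|\Lambda(\zeta)-s^2\zeta^2/2|\le171/R\le1\qquad\text{for }|\zeta|\le2R .
$$

On the last disc, the hypothesis also gives $|D|\le2$. So $\chi-e^\Lambda D$ is bounded there by $7e^{2R^3}$, and it vanishes to order $M+1$. For $|t|\le R$, Schwarz's lemma yields

$$
|\hat\mu(\omega+tr)|=|\chi(it)|\le2e^{1-t^2/2}+7e^{2R^3}2^{-M}\le7e^{-t^2/2}.\qquad\square
$$

### B.3 Proof of Lemma 3

Write $q=q_S$ and $m(s)=\|q(sr+g)\|_2$. The Hermite identities give

$$
m(0)=\sqrt{j!}\,\|S\|_F,\qquad\mathbb Eq(sr+g)=s^j\langle S,r^{\otimes j}\rangle .
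$$

For $s_1=e\Gamma\sqrt j$, we therefore have $m(s_1)\ge e^jm(0)$. So some $s\in[0,s_1]$ satisfies $m'(s)\ge(j/s_1)m(s)$. Put $Z=\nabla q(sr+g)$ and $Y=\langle Z,r\rangle$. By Cauchy–Schwarz and the gradient bound for polynomials,

$$
\|Y\|_2\ge m'(s)\ge\frac j{s_1}m(s)\ge\frac{\|Z\|_2}{e\Gamma}.
$$

The complement of the event $\{|Y|>\|Z\|/(4\Gamma)\}$ thus carries at most $e^2/16<1/2$ of $\mathbb EY^2$. Since $\deg Y\le j-1$, the fourth-moment bound shows that the event has probability at least $\frac14\,9^{-(j-1)}\ge9^{-j}$.

The density of $N(sr,I)$ with respect to $N(0,I)$ has second moment $e^{s^2}$. By Cauchy–Schwarz, the same set of arguments of $\nabla q$ has standard Gaussian measure at least $81^{-j}e^{-e^2j\Gamma^2}$. The random sign costs a further factor of two, which leaves at least $e^{-13j\Gamma^2}$. $\square$

### B.4 Proof of Lemma 4

We use induction on $k$, simultaneously over all dimensions, all biases, and all weights with singular values in $[1/(2\kappa),2\kappa]$. The case $k=0$ is immediate. Since $\sigma$ is positively homogeneous, the class of $k$-forms is closed under

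$$
F\longmapsto F(z_0+s\,\cdot)/s,\qquad s>0. \tag{5}
$$

Realize $z$ as a Brownian motion at time one. Let $\mathcal F_s$ be its history up to time $1-s^2$. Given $\mathcal F_s$, the vector $z$ is Gaussian with covariance $s^2I$.

Fix $\theta\in(0,1)$. Let $u$ be a pre-activation in layers $1,\dots,k$, and put $\bar u=\mathbb E[u\mid\mathcal F_{\theta s}]$. The conditional variance of $u$ given $\mathcal F_{\theta s}$ is at most $C\theta^2s^2$. Hence

$$
\Pr(\operatorname{sign}u\ne\operatorname{sign}\bar u\mid\mathcal F_s)\le\Pr(|u|\le s\sqrt\theta\mid\mathcal F_s)+C\theta\le\delta(\theta). \tag{6}
$$

Here $\delta(\theta)>0$ is deterministic, independent of $s$, and tends to zero with $\theta$. This follows from (5) and the induction hypothesis, since $u$ is a form of index below $k$ times a factor in $[c,C]$.

Let $D_m$ be the diagonal matrix of slopes in layer $m$. Set $s_m=\theta^{k+1-m}$, and let $\bar D_m$ be the slope matrix determined by the signs of $\mathbb E[u^m\mid\mathcal F_{s_m}]$. For $F=\langle a,x^k\rangle+\beta$, define

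$$
v_{k+1}=\bar v_{k+1}=a,\qquad v_m=W_m^\top D_mv_{m+1},\qquad\bar v_m=W_m^\top\bar D_m\bar v_{m+1}.
$$

Then $v_1=\nabla F$, and all these vectors have norm in $[c,C]$. The vector $\bar v_{m+1}$ is $\mathcal F_{s_{m+1}}$-measurable. Applying (6) to each coordinate gives

$$
\mathbb E\|(D_m-\bar D_m)\bar v_{m+1}\|^2\le C\delta(\theta).
$$

Summing over layers, $\mathbb E\|\nabla F-\bar v_1\|^2\le C\delta(\theta)$.

Now apply the Poincaré inequality conditionally on $\mathcal F_{s_1}$ to $F-\langle\bar v_1,z\rangle$. It gives $F=Z+Z'$, where $Z$ is conditionally Gaussian with standard deviation at least $cs_1$, and $\mathbb EZ'^2\le Cs_1^2\delta(\theta)$. Therefore

$$
\Pr\big(|F|\le s_1\delta(\theta)^{1/3}\big)\le C\delta(\theta)^{1/3}.
$$

Letting $\theta\to0$ completes the induction. Applying the result to centered forms bounds the covariance from below. The Poincaré inequality bounds it from above. $\square$

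### B.5 Proof of Lemma 5

A *cell* is the set of inputs with a given activation pattern in layers $1,\dots,k$. Cells are convex, and $F$ and $u$ are affine on each. Counting one layer at a time, a line meets at most $(n+1)^L$ cells, and a plane meets at most $(n+1)^{2L}$.

Assign to each cell a coordinate $j$ with $|\partial_jF|\ge c/\sqrt n$. Fix $j$ and all other coordinates of $z$. Each cell assigned to $j$ meets the resulting line in an interval. Its contribution to the conditional law of $F$ is a unimodal sub-density bounded by $C\sqrt n$. Sum over cells, average over lines, and sum over $j$. This bounds both the supremum and the total variation of the density by $Cn^{3/2}(n+1)^L$.

If $|\nabla F\wedge\nabla u|\ge\vartheta$ on a cell, some $2\times2$ minor of the two gradients has magnitude at least $\vartheta/n$. Assign the cell to that pair of coordinates. In each corresponding plane, the cell's part of the event lies in a parallelogram of area at most $4nhh'/\vartheta$. Summing as before proves the second claim. $\square$

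### B.6 Proof of Lemma 6

Fix a neuron, and condition on all weights and all earlier biases. Its pre-activation is $\xi+b$, where $\xi$ is now a fixed function of $z$ and $b\sim N(\bar b,\rho^2)$. Call a value $b$ *admissible* if $|b-\bar b|\le1/2$ and both signs of $\xi+b$ have probability at least $n^{-\nu}$. For such $b$, we have $|\Phi^{-1}(\Pr(\xi+b\le0))|\le\sqrt{2\nu\log n}$. Gaussian isoperimetry then gives

$$
\Pr(-h<\xi+b\le0)\ge c\,n^{-2\nu}h\qquad(0<h\le1). \tag{7}
$$

Write $X_b=\sigma(\xi+b)$. Take admissible values $b<b'$ whose difference $d$ is at least $d_t=N^{-3}/(1+t)$. Define

$$
\Psi(\zeta)=\mathbb E\int_{X_{b'}-d}^{X_b}e^{\zeta s}\,ds .
$$

Put $u=\xi+b$. If $u\ge0$, the interval of integration has length zero. If $u<0$, it lies in $[u,0]$ and has length $(1-\alpha)\min\{|u|,d\}$. Thus $\Psi$ is analytic in the right half-plane, continuous up to its boundary, and bounded by $d\le1$.

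Apply (7) with $h=1/(1+t)$, together with the density bound of Lemma 5. With probability at least $h/Q$, we have $-h<u<-h/Q$. The integrand is positive at $\zeta=t$, so

$$
\Psi(t)\ge\frac1{Q(1+t)^2}.
$$

On the imaginary axis,

$$
|\Psi(is)|\le\frac{|\mathbb Ee^{isX_b}|+|\mathbb Ee^{isX_{b'}}|}{|s|}.
$$

By (4) and $t\ge1/N$, at least one of $b,b'$ satisfies the conclusion of the lemma at scale $t$, provided that its exponent $C$ is large enough.

The admissible biases that fail at scale $t$ therefore form a set of diameter at most $d_t$. This set has probability at most $d_t/\rho$. Summing over dyadic $t\ge1/N$ and all neurons gives $O(nLN^{-3}\log N/\rho)\le\varepsilon/8$. Finally, the probability that some bias moves by more than $1/2$ is at most $2nLe^{-4n}\le\varepsilon/8$. $\square$

### B.7 Proof of Lemma 7

**Part (a).** Use the notation of B.6. By Lemma 5, the density of $\xi$ has total variation $V_0\le Q$. Apply the maximal inequality to its variation measure, with $\lambda=V_0N^3$. Except with probability $10N^{-3}/\rho$ over $b$, the density of $u=\xi+b$ at $s$ is $p_0+O(Q|s|)$, for a number $p_0$. By (7), $p_0\ge cn^{-2\nu}$. Hence

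$$
\Delta_h(\sigma(u))=(1/\alpha-1)p_0+O(Qh).
$$

This proves (a) for suitable $\tau_0,h_0$. Over all neurons, the exceptional probability is at most $\varepsilon/8$.

**Earlier boundaries are bent.** For (b), we first find an inverse power $\vartheta$ of $N$ with the following property. For every $k$-form $F$ and every pre-activation $u$ in a layer $m<k$,

$$
\Pr\big(|\nabla F\wedge\nabla u|<\vartheta\big)\le3e^{-cn}. \tag{8}
$$

*Step 1: activation patterns are spread out.* Fix signs $s_1,\dots,s_n$. The function

$$
\sum_i\min\{1,(-s_iu_i^k)_+\}
$$

is $C\sqrt n$-Lipschitz in $z$, and it is at most the number of neurons whose sign differs from $s_i$. By Assumption 2 and Lemma 4, its mean is at least $2c_1n$ for a constant $c_1>0$. So the pattern of layer $k$ is within Hamming distance $c_1n$ of any fixed pattern with probability at most $e^{-cn}$.

*Step 2: parallel gradients constrain $W_k$.* Write $W=W_k$, $F=\langle a,x^k\rangle+\beta$ and $u=u_i^m$. On a cell with slope matrices $D_1,\dots,D_k$, the gradient of $u$ with respect to $x^k$ is $D_k^{-1}W^{-\top}w$, where

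$$
w=D_{k-1}^{-1}W_{k-1}^{-\top}\cdots W_{m+1}^{-\top}D_m^{-1}e_i .
$$

For $m=k-1$, this means $w=D_m^{-1}e_i$. Let $\mathcal W$ consist of these vectors for all $m,i$ and all slope matrices, whether realized or not. It has $2^{O(n)}$ elements, all with norm in $[c,C]$, and it is independent of $W$. Since all Jacobians are well-conditioned, a cell in the event of (8) satisfies

$$
\|W^\top Da-tw\|\le C\vartheta \tag{9}
$$

with $D=D_k$, for some $w\in\mathcal W$ and $|t|\le C$.

*Step 3: two configurations do not occur.* Condition on the earlier matrices, and put $c_2=\alpha^2(1-\alpha)/2$. We bound the probability that $\|W\|\le2\kappa$ and that some unit vector $a$ has one of the following properties.

- (i) It satisfies (9) for some $(D,t,w)$, and it is within $\sqrt\vartheta$ of a vector with at most $(1-c_1)n$ nonzero entries.
- (ii) It satisfies (9) for two triples $(D,t,w)$ and $(D',t',w')$ with $|Da\wedge D'a|\ge c_2\sqrt\vartheta$.

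For (i), take nets of mesh $\sqrt\vartheta$ for the sparse vector and for $t$. Including the discrete choices, there are at most $C^n\vartheta^{-((1-c_1)n+1)/2}$ cases. In each case, a Gaussian vector with covariance at least $c\rho^2I$ must fall in a fixed ball of radius $C\sqrt\vartheta$. This has probability at most $(C\sqrt\vartheta/\rho)^n$. The total is at most $(C\vartheta^{c_1/4}/\rho)^n$.

For (ii), take nets of mesh $\vartheta$ for $a,t,t'$. There are at most $C^n\vartheta^{-n-2}$ cases. At each relevant net point, the Gaussian pair $(W^\top Da,W^\top D'a)$ has density at most $(C/(\rho^2\sqrt\vartheta))^n$. It must fall in a fixed set of volume at most $(C\vartheta)^{2n}$. The total is at most $(C\vartheta^{1/4}/\rho^2)^n$.

Since $\rho\ge1/N$, a suitable inverse power $\vartheta$ of $N$ makes both bounds at most $2^{-n}$. We exclude these events in all layers, at a cost of at most $\varepsilon/8$.

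*Step 4: conclusion.* Fix $F$ and one cell in the event of (8), with last slope matrix $D$. Let $D'$ be the last slope matrix of any other such cell. Since (ii) fails, $\|(D'-sD)a\|\le c_2\sqrt\vartheta/\alpha$ for some scalar $s$.

The ratios $D'_{jj}/D_{jj}$ lie in $\{\alpha,1,1/\alpha\}$. Choose a value in this set closest to $s$, and let $I$ be the set of coordinates with that ratio. Outside $I$, we have $|D'_{jj}-sD_{jj}|\ge\alpha(1-\alpha)/2$. So $a$ is within $\sqrt\vartheta$ of its restriction to $I$. Since (i) fails, $|I|>(1-c_1)n$.

On $I$, the pattern of $D'$ agrees with that of $D$, with the all-positive pattern, or with the all-negative pattern. Applying Step 1 to these three fixed patterns proves (8).

**Part (b).** Decrease $h_0$ so that $\sqrt{h_0}\le\vartheta$. Assign coordinates to cells as in B.5. In a cell assigned to $j$, put $s=h/\partial_jF$, so that $|s|\le C\sqrt n\,h$. Match a point $z$ with $-h<F(z)\le0$ to $z+se_j$ whenever both lie in the cell. The second point then has $0<F\le h$.

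On any line in direction $e_j$, the two matched sets of one cell differ in Gaussian mass by at most $s^2$. An unmatched point in either slab is within distance $|s|$ of another cell, so some pre-activation there has magnitude at most $C|s|$. Summing over cells,

$$
h|\Delta_h(F)|\le Qh^2+\sum_u\Pr\big(|F|\le h,\ |u|\le C\sqrt n\,h\big), \tag{10}
$$

where $u$ ranges over layers $1,\dots,k$.

By Lemma 5, the part of each event with $|\nabla F\wedge\nabla u|\ge\sqrt h$ has probability at most $Qh^{3/2}$. For $u$ in an earlier layer, the remaining part has probability at most $3e^{-cn}$ by (8).

For $u=u_i^k$, suppose the remaining part contains a point with $\|x^k\|\le n$. The condition on the gradients forces $a$ to be within $C\sqrt h$ of $\pm e_i$. Evaluating $F$ at that point gives $|\beta|\le Cn\sqrt h$. So $F$ is within $Q\sqrt h$ of $\pm x_i^k$ in $L^2$, which is the second alternative of (b).

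If there is no such point for any $i$, each of these remaining parts has probability at most $\Pr(\|x^k\|>n)\le e^{-cn}$, by (1). Then (10) gives

$$
|\Delta_h(F)|\le Q\sqrt h+Qe^{-cn}/h\le Q\sqrt h,
$$

because $h\ge e^{-n^{3/4}}$. This is the first alternative. $\square$
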